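# Approximating Reachable Beliefs for All Time in Dead-Reckoning POMDPs

Claude

*Autonomous unpublished manuscript*

***Abstract*— The undiscounted value of a partially observable Markov decision process (POMDP) cannot in general be approximated by any algorithm. We show that sparse beliefs overcome this barrier for *dead-reckoning* POMDPs, in which the law of the observations does not depend on the state and the transitions given an observation are doubly substochastic. No mixing, sparsity of the true beliefs, or lower bound on the transition probabilities is assumed. For this class, a randomized finite-state filter with $O(1/\eta)$ non-zero values tracks the belief forever: its largest error over all states and all times has expectation at most $\eta$. Consequently, for fixed accuracy $\epsilon$ and a fixed number $g$ of goal states, an $\epsilon$-optimal controller can be computed in time $N^{O(g/\epsilon)}$, where $N$ is the input length. This covers stopping at a goal, long-run average reward, and normalized discounted reward. For the first two criteria, we prove without any complexity assumption that deterministic algorithms need an exponent of order $g/\epsilon$. Dropping either defining property of the class makes approximating the stopping value undecidable.**

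## I. Introduction

An agent in a partially observable Markov decision process (POMDP) acts on a belief about its hidden state [1]. Planning is hard because each belief can have many entries, and because the number of reachable beliefs grows with the horizon. Point-based value iteration addresses the second difficulty by keeping finitely many beliefs [2]. The σ-approximation of Wray and Zilberstein [3] addresses the first by keeping only the $k$ largest entries of each one.

Their error bound has a term proportional to $(1-\sigma)/(1-\gamma)^2$, where $\sigma$ is the least mass retained from any belief and $\gamma$ is the discount factor. It is informative when the beliefs are already nearly sparse and the horizon is short. We ask whether sparse beliefs can make planning tractable when neither condition holds. Some structure is necessary, since approximating the undiscounted value is undecidable even without observations [4], [5].

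We answer this question for *dead-reckoning* POMDPs. In these models, the sensors report how the agent moved but not where it is, and motion never increases the largest probability in a belief. Examples include navigation by noisy odometry among fatal obstacles, and all probabilistic automata with doubly stochastic matrices. Our results are as follows.

1. A finite-state filter with $O(1/\eta)$ non-zero values follows the belief with expected worst entrywise error $\eta$ over the entire infinite run. This holds even when the actions depend on the filter's own random choices (Proposition 1).
2. With $n$ states and $g$ goal states, an $\epsilon$-optimal controller is computable in time $(2n/\epsilon)^{O(\min\{n,g/\epsilon\})}$ times a polynomial in the input length. This holds for the stopping, average, and normalized discounted criteria (Proposition 2).
3. For the stopping and average criteria, the exponent $g/\epsilon$ is optimal for deterministic algorithms up to a constant factor. The lower bound is unconditional (Proposition 3).
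4. Approximating the stopping value becomes undecidable if motion is unrestricted, or if a one-bit position sensor may be used without limit (Proposition 4).

The filter also shows that two-player zero-sum games with these dynamics and public actions and observations have a uniform value.

Sparsity was proposed as a measure of POMDP complexity through covering numbers of the reachable beliefs [6]. Guarantees for simplified beliefs typically rely on mixing [7], [8], [9], or depend on the horizon or on the total mass discarded [10], [11]. Observable POMDPs admit quasipolynomial finite-horizon planning [12]. Undiscounted values can be approximated in posterior-deterministic POMDPs [13], in revealing POMDPs [14], and under a Doeblin condition [15]. A dead-reckoning POMDP need not belong to any of these classes: a known state can become uncertain, the state may never be revealed, and the initial belief may never be forgotten. We know of no earlier polynomial-time approximation scheme for the unbounded-horizon value, even for doubly stochastic automata with one accepting state.

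Several ingredients have earlier sources. Our sparsification step is the Misra–Gries rule for frequent items [16], in the form used for mergeable summaries [17]. Our rounding step is Freudenthal interpolation. Lovejoy [18] applies it to cumulative probabilities, which preserves normalization. We apply it to the probabilities themselves, which preserves their order. Our potential function is related to the weight lemma for regular branching programs [19]; such programs with many states and one accepting state are studied in [20]. The lower bound uses hidden checks of a computation [21], [5], together with the time hierarchy theorem as in work on pebble games [22]. The main new step is that order-preserving rounding has small *total* variance over an infinite controlled run.

Section II defines the model. Section III presents the filter and its consequences for planning. Section IV proves the lower bounds, and Section V concludes.

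## II. Background

A POMDP has a set $S$ of $n$ states, finite sets $A$ and $\Omega$ of actions and observations, an initial belief $b_0$, and rewards $R:S\times A\to[0,1]$. Its dynamics are given by the matrices $M_{a\omega}(s,s')=\Pr(s',\omega\mid s,a)$. We allow an additional absorbing failure state $\bot\notin S$ with zero reward. Beliefs are row vectors indexed by $S$, so their entries may sum to less than one. All data are rational and written in binary, and $N$ denotes the input length. We let

$$g=\max\Big\{1,\ \max_{a\in A}\sum_{s\in S}R(s,a)\Big\}\leqslant n. \tag{1}$$

If $R$ is the indicator of a nonempty set of goal states, then $g$ is their number.

A *policy* chooses actions, possibly at random, from past actions and observations. We consider three criteria.

- *Stopping:* the policy also chooses a stopping time $\theta$ and earns $\mathbb E[R(s_\theta,a_\theta)]$, with no reward if it never stops.
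- *Average:* the policy earns $\liminf_{h\to\infty}\frac1h\sum_{t<h}\mathbb E[R(s_t,a_t)]$.
- *Normalized discounted:* the policy earns $(1-\gamma)\sum_t\gamma^t\,\mathbb E[R(s_t,a_t)]$, where $\gamma\in(0,1)$ is part of the input.

In each case the *value* $V^*\in[0,1]$ is the supremum over policies. Without observations, the stopping value for a goal set is the supremum of the acceptance probabilities of a probabilistic automaton.

### A. Dead-Reckoning POMDPs

A nonnegative matrix is *doubly substochastic* if every row and every column sums to at most one.

*Definition 1:* A POMDP is *dead-reckoning* if $M_{a\omega}=c_a(\omega)D_{a\omega}$, where each $c_a$ is a probability distribution on $\Omega$ and each $D_{a\omega}$ is doubly substochastic.

Thus action $a$ produces an observation $\omega\sim c_a$, and the state moves according to $D_{a\omega}$. The missing row mass goes to $\bot$, where observations continue to follow $c_a$. Announcing failure would not change the value, since no reward follows it. The belief update is linear:

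$$b_t=b_{t-1}D_t,\qquad D_t=D_{a_{t-1}\omega_t}. \tag{2}$$

For example, consider a robot on an arbitrary grid map. Command $a$ produces a displacement $\delta$ and an odometer reading $\omega$, with a joint law that does not depend on position. Ending a move outside free space is fatal. Then $D_{a\omega}(s,s+\delta)=\Pr(\delta\mid a,\omega)$ on free cells, which is doubly substochastic. The definition also permits position-dependent motion. It excludes bump sensors, and it excludes absorbing goal states that collect mass from other states.

For a nonnegative vector $x$, let $x_{(j)}$ be its $j$th largest entry, with $x_{(n+1)}=0$. Let $F_j(x)=x_{(1)}+\dots+x_{(j)}$.

*Lemma 1 (Standard Contractions):* If $D$ is doubly substochastic, then $\|xD\|_p\leqslant\|x\|_p$ for all $x$ and $p\in\{1,2,\infty\}$. If $x\geqslant0$, then also $F_j(xD)\leqslant F_j(x)$ for all $j\leqslant n$.

*Proof:* The row sums give $p=1$ and the column sums give $p=\infty$. By Cauchy–Schwarz, $(xD)(s')^2\leqslant\sum_s x(s)^2D(s,s')$, and summing over $s'$ gives $p=2$. For a set $J$ of $j$ states, let $w(s)=\sum_{s'\in J}D(s,s')$. These weights lie in $[0,1]$ and sum to at most $j$. Hence the mass of $xD$ on $J$ is $\sum_s x(s)w(s)\leqslant F_j(x)$. ■

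## III. The Shrink-Round Approximation

We want a finite set of sparse vectors that can replace the beliefs indefinitely, with no access to the true belief. A small example shows why the obvious methods fail.

Let states 1 and 2 start with masses $1/2$ and $0$, and let $k$ motionless states have mass $1/(2k)$ each. The only action swaps states 1 and 2 with probability $p<1/(2k)$. The true mass of state 2 tends to $1/4$. Recursive top-$k$ truncation discards that state at every step, because its inflow is always the smallest of $k+1$ entries. A deterministic filter with a fixed number of memory states also fails for small $p$, because it enters a cycle before the belief has moved appreciably.

Our method has two integer parameters, a support size $1\leqslant k\leqslant n$ and a resolution $Q\geqslant1$. It uses two operations, defined entrywise:

$$\mathit{shrink}(u)(s)=\max\{u(s)-u_{(k+1)},\,0\}, \tag{3}$$

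$$\mathit{round}_U(v)(s)=\lfloor Qv(s)+U\rfloor/Q. \tag{4}$$

Here $U$ is uniform on $[0,1)$, and *the same $U$ is used for every state*. The result is never renormalized.

---

**Algorithm 1** The shrink-round filter.

**Require:** initial belief $b_0$; support size $k$; resolution $Q$.

1. $u_0\leftarrow b_0$
2. **for** $t=0,1,2,\dots$ **do**
3. $\quad v_t\leftarrow \mathit{shrink}(u_t)$
4. $\quad$ draw a fresh $U_t$ and set $x_t\leftarrow \mathit{round}_{U_t}(v_t)$
5. $\quad$ receive the next matrix $D_{t+1}$ and set $u_{t+1}\leftarrow x_tD_{t+1}$
6. **end for**

---

Shrinking leaves at most $k$ non-zero entries, and rounding keeps zeros at zero. By Lemma 1, no entry ever exceeds one. Every $x_t$ therefore lies in the set $X$ of vectors in $\{0,1/Q,\dots,1\}^S$ with at most $k$ non-zero entries, and

$$|X|\leqslant(nQ+1)^k. \tag{5}$$

### A. Theoretical Analysis of the Filter

Rounding may add noise at infinitely many steps. We charge its variance to the potential

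$$F(x)=\sum_{j=1}^kF_j(x),\qquad 0\leqslant F(x)\leqslant k\|x\|_1 .$$

Since $F$ is convex, an arbitrary unbiased rounding could increase it on average. A shared $U$ prevents this.

*Lemma 2 (One Step Variance Bound):* Let $x\in X$, let $D$ be doubly substochastic, and set $v=\mathit{shrink}(xD)$ and $x'=\mathit{round}_U(v)$. Then $\mathbb E[x']=v$, $\mathbb E[F(x')]=F(v)$, and

$$\mathbb E\|x'-v\|_2^2\leqslant\frac2Q\big(F(x)-F(v)\big). \tag{6}$$

*Proof:* Write $Qv(s)=\ell+f$ with $\ell$ an integer and $f\in[0,1)$. Then $Qx'(s)$ equals $\ell+1$ with probability $f$, and equals $\ell$ otherwise. So $x'(s)$ has mean $v(s)$ and variance

$$\frac{f(1-f)}{Q^2}\leqslant\frac1Q\,\mathrm{dist}\big(v(s),\tfrac1Q\mathbb Z\big). \tag{7}$$

For fixed $U$, rounding applies one nondecreasing function to every entry. Hence $x'_{(j)}=\lfloor Qv_{(j)}+U\rfloor/Q$, which has mean $v_{(j)}$. This gives $\mathbb E[F(x')]=F(v)$.

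Let $\Delta_j=F_j(x)-F_j(v)$ and $\Delta_0=0$. Since $v\leqslant xD$ entrywise, Lemma 1 gives $\Delta_j\geqslant0$. Only the $k$ largest entries of $v$ can be non-zero, and every $x_{(j)}$ is a multiple of $1/Q$. By Equation 7,

$$Q\,\mathbb E\|x'-v\|_2^2\leqslant\sum_{j=1}^k|x_{(j)}-v_{(j)}|=\sum_{j=1}^k|\Delta_j-\Delta_{j-1}|\leqslant2\sum_{j=1}^k\Delta_j .$$

The last sum is $F(x)-F(v)$. ■

*Proposition 1 (Error Bound for All Time):* Let $D_1,D_2,\dots$ be random doubly substochastic matrices, and let $b_t=b_{t-1}D_t$. Assume that each $U_t$ is independent of $(D_1,\dots,D_t,U_0,\dots,U_{t-1})$. In particular, $D_t$ may depend on all earlier filter states. Then

$$\mathbb E\Big[\sup_{t\geqslant0}\|b_t-x_t\|_\infty\Big]\leqslant\frac1{k+1}+2\sqrt{\frac{3k}{Q}}, \tag{8}$$

and the first term can be omitted if $k=n$. For $\eta\in(0,1]$, the left side is therefore at most $\eta$ when

$$k=\min\{n,\lceil2/\eta\rceil\},\qquad Q=\lceil48k/\eta^2\rceil. \tag{9}$$

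*Proof:* Let $\mathbb E_t$ denote expectation conditional on $D_1,\dots,D_t,U_0,\dots,U_{t-1}$. Let $y_t=u_t-v_t$ be the mass removed and $\xi_t=x_t-v_t$ the rounding noise. Define $Y_0=y_0$, $Z_0=\xi_0$, and

$$Y_t=Y_{t-1}D_t+y_t,\qquad Z_t=Z_{t-1}D_t+\xi_t .$$

By induction, $b_t-x_t=Y_t-Z_t$. We bound the two terms separately.

*Removed mass.* Let $\tau_t$ be the $(k+1)$th largest entry of $u_t$. If $k=n$, then $\tau_t=0$ and $Y_t=0$. In general $y_t(s)=\min\{u_t(s),\tau_t\}$, so

$$\|y_t\|_\infty\leqslant\tau_t,\qquad\|y_t\|_1\geqslant(k+1)\tau_t .$$

Rounding is unbiased, so $\mathbb E_t\|x_t\|_1\leqslant\|u_t\|_1-(k+1)\tau_t$. Also $\|u_0\|_1\leqslant1$ and $\|u_{t+1}\|_1\leqslant\|x_t\|_1$. Telescoping gives $(k+1)\,\mathbb E\sum_t\tau_t\leqslant1$. By Lemma 1,

$$\mathbb E\sup_t\|Y_t\|_\infty\leqslant\mathbb E\sum_t\tau_t\leqslant\frac1{k+1}.$$

*Rounding noise.* Define

$$W_t=\|Z_t\|_2^2+\frac2Q F(x_t)\geqslant 0 .$$

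For $t\geqslant1$, the vector $Z_{t-1}D_t$ is determined before $U_t$ is drawn, and $\mathbb E_t\xi_t=0$. Lemmas 1 and 2 give

$$\begin{aligned}\mathbb E_tW_t&=\|Z_{t-1}D_t\|_2^2+\mathbb E_t\|\xi_t\|_2^2+\frac2QF(v_t)\\&\leqslant\|Z_{t-1}\|_2^2+\frac2QF(x_{t-1})=W_{t-1}.\end{aligned}$$

Thus $W_t$ is a nonnegative supermartingale. By Equation 7, $\mathbb E\|\xi_0\|_2^2\leqslant\|v_0\|_1/Q\leqslant1/Q$. As in Lemma 2, $\mathbb EF(x_0)=F(v_0)\leqslant k$. Hence $\mathbb EW_0\leqslant w:=3k/Q$.

The maximal inequality for nonnegative supermartingales gives $\Pr(\sup_t\|Z_t\|_2>\lambda)\leqslant w/\lambda^2$. Therefore

$$\mathbb E\sup_t\|Z_t\|_2\leqslant\int_0^\infty\min\{1,w/\lambda^2\}\,d\lambda=2\sqrt w .$$

Since $\|Z_t\|_\infty\leqslant\|Z_t\|_2$, Equation 8 follows. Under Equation 9, each term that is present is at most $\eta/2$. ■

The filter stores $O(\eta^{-1}\log(2n/\eta))$ bits between steps, regardless of the elapsed time or the size of the transition probabilities. It may discard almost all of the probability mass. The discarded mass is thinly spread, however, and the dynamics cannot gather it again.

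### B. Planning with the Approximation

Define a fully observable MDP $\hat M$ with state set $X$ and initial state distributed as $x_0$. In state $x$, action $a$ earns $\sum_sx(s)R(s,a)$. The next state is $\mathit{round}_U(\mathit{shrink}(xD_{a\omega}))$, with $\omega\sim c_a$. For each $\omega$ there are at most $k+1$ outcomes, whose probabilities are the gaps between the sorted fractional parts in Equation 4. Thus $\hat M$ can be written down exactly in time polynomial in $|X|$ and $N$.

*Proposition 2 (Approximation Scheme):* Given a dead-reckoning POMDP, $\epsilon\in(0,1]$, and any of the three criteria, one can compute $V^*$ to within $\epsilon$, together with an $\epsilon$-optimal stochastic finite-state controller, in deterministic time

$$(2n/\epsilon)^{O(\min\{n,\,g/\epsilon\})}\,N^{O(1)}. \tag{10}$$

The controller has $(2n/\epsilon)^{O(\min\{n,g/\epsilon\})}$ nodes.

*Proof:* Take $\eta=\epsilon/(2g)$ in Equation 9. Equations 1 and 5 give the stated bound on $|X|$. For each criterion, a finite MDP has a stationary deterministic policy that is optimal among all history-dependent policies, and linear programming finds it in polynomial time [23]. For the stopping criterion, we add a terminating copy of each action and pay rewards only on these copies. Let $\hat V$ be the value of $\hat M$.

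Consider any agent that runs Algorithm 1 and acts on its past actions, observations, and random draws. Let $J$ be its payoff in the POMDP. Let $\hat J$ be the same criterion with $\sum_sx_t(s)R(s,a_t)$ in place of $R(s_t,a_t)$.

Conditional on the agent's information, $s_t$ has law $b_t$ on $S$. So $J$ is unchanged if $R(s_t,a_t)$ is replaced by $\sum_sb_t(s)R(s,a_t)$. Each criterion uses nonnegative time weights of total at most one, or a lower limit of such averages. By Proposition 1,

$$|J-\hat J|\leqslant g\,\mathbb E\sup_t\|b_t-x_t\|_\infty\leqslant g\eta=\epsilon/2. \tag{11}$$

Now run the filter alongside an arbitrary POMDP policy. Conditional on the entire past and on $a_t$, the vector $x_{t+1}$ follows the transition law of $\hat M$. Hence the process $(x_t,a_t)$ has the law induced by some randomized history-dependent policy of $\hat M$. Thus $\hat J\leqslant\hat V$, and $V^*\leqslant\hat V+\epsilon/2$.

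Conversely, let the agent apply an optimal stationary policy of $\hat M$ to $x_t$. This is a controller with node set $X$, and it has $\hat J=\hat V$. Its true payoff is at least $\hat V-\epsilon/2\geqslant V^*-\epsilon$. In particular, $|V^*-\hat V|\leqslant\epsilon/2$. ■

A limited amount of position sensing can be added.

*Corollary 1 (Budgeted Sensing):* Extend a dead-reckoning POMDP with an action that leaves the state unchanged and reads an arbitrary sensor with $z\geqslant2$ outputs. Suppose it may be used at most $I$ times. For fixed $g,\epsilon,z,I$, the stopping value can be approximated to within $\epsilon$ in polynomial time.

*Proof:* Let $O(s,\omega)$ be the sensor's law. Build a dead-reckoning POMDP on pairs $(i,s)$, where $i\leqslant I$ counts readings and the original actions preserve $i$. A reading draws $\omega$ uniformly from the $z$ outputs. It moves $(i,s)$ to $(i+1,s)$ with probability $O(s,\omega)$ if $i<I$, and otherwise fails. Give $(i,s)$ the reward $z^{i-I}R(s,a)$; these rewards sum to at most $2g$.

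The joint probability of a state in $S$ and a history with $i\leqslant I$ readings has been multiplied by $z^{-i}$. The new value is therefore $z^{-I}$ times the old one. Apply Proposition 2 with accuracy $\epsilon z^{-I}$. ■

Proposition 1 also tolerates an adversary. Suppose two players choose the two components of $a$ simultaneously, and the second pays the first $R(s_t,a_t)$. Both see past actions and observations, but not states or payoffs. A number $v$ is the *uniform value* if, for every $\epsilon>0$, each player has a strategy guaranteeing $v$ up to $\epsilon$ in the expected $h$-step average, for all sufficiently large $h$. Every finite stochastic game with observed states and actions has a uniform value [24]. Games with a hidden state and public observations need not have one [25].

*Corollary 2 (Games):* Every such game with dead-reckoning dynamics has a uniform value.

*Proof:* For accuracy $\eta$, the construction of $\hat M$ gives a finite stochastic game. Let $v_\eta$ be its uniform value, averaged over $x_0$. Let one player run the filter privately and follow an $\eta$-optimal behavioral strategy of this finite game.

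Given the history of filter states and actions, that player's next action is independent of the opponent's. Against any opponent, $(x_t,a_t)$ therefore has the law of a play of the finite game against some behavioral strategy. The bound $g\eta$ of Equation 11 holds for every finite average. So either player can guarantee $v_\eta$ up to $(g+1)\eta$.

Comparing the two players' guarantees gives $|v_\eta-v_{\eta'}|\leqslant(g+1)(\eta+\eta')$. Hence $v_\eta$ converges as $\eta\to0$, and its limit is the uniform value. ■

## IV. Limits of Approximation

We first show that the exponent in Proposition 2 has the right order. We then show that neither property in Definition 1 can be dropped.

### A. Optimality of the Exponent

*Proposition 3 (Unconditional Lower Bound):* There are absolute constants $\kappa,C>0$ with the following property. Fix an integer $g\geqslant1$ and $\epsilon\in(0,1/4]$ with $g/\epsilon\geqslant C$. No deterministic Turing machine approximates to within $\epsilon$, in time $O(N^{\kappa g/\epsilon})$, the stopping value of all dead-reckoning POMDPs with $g$ goal states. The same holds for the average value. Both claims hold even if every reachable belief has at most $g/(4\epsilon)$ non-zero entries on $S$.

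*Proof:* Let $k=\lfloor g/(4\epsilon)\rfloor\geqslant g$, $d=\lfloor k/2\rfloor$, and $\beta=\lfloor(d-3)/2\rfloor$. Choose $C$ so that $\beta\geqslant4$. By the time hierarchy theorem [26], some language $L$ is decidable in time $O(m^{\beta+1})$ but not in time $O(m^\beta)$, where $m$ is the length of its input. A one-tape machine decides $L$ in $O(m^{2\beta+2})=O(m^{d-1})$ steps.

Let $T=m^d-1$. For large $m$, the computation is a table $y(t,p)$ over a fixed alphabet, with $0\leqslant t\leqslant T$ and $p$ taken modulo $m^d$. It obeys a fixed local rule

$$y(t,p)=f\big(y(t-1,p-1),\,y(t-1,p),\,y(t-1,p+1)\big).$$

Row 0 is blank outside positions $0,\dots,m-1$. We arrange that the input is in $L$ exactly when $y(T,0)$ is a designated symbol $\mathsf{acc}$.

*Registers.* The states are triples $(q,i,j)$, consisting of a program mode $q$, a register $i\in\{1,\dots,k\}$, and a digit $j\in\{0,\dots,m-1\}$. The initial belief is uniform on the $k$ states $(q_0,i,0)$. Every action names a mode and sends all states of other modes to $\bot$. The history determines the current mode, and naming another one forfeits all future reward. Apart from a dead mode and a final mode, each mode executes one of three instructions.

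- *Access register $i$.* The agent names a digit $j$. The pair $(q,j)$ determines a new mode $q'$ and a digit $j'$ to write. State $(q,i,j)$ moves to $(q',i,j')$, and the other states of register $i$ fail. States of other registers change only their mode, to $q'$.
- *Branch.* The agent picks an option from a list determined by $q$. An observation is drawn uniformly from $\{-1,0,1\}$. These determine the new mode, and nothing else changes.
- *Mix.* Each state $(q,i,0)$ moves to $(q',i',0)$ with $i'$ uniform. All other states fail.

Access and mix always emit the same observation. All these matrices are doubly substochastic, so the POMDP is dead-reckoning.

By induction, each register carries mass only on the digit last written to it. Every belief therefore has at most $k$ non-zero entries. Call an access *false* if it names any other digit. A false access destroys all mass in its register. Without false accesses, the program has $k$ ordinary registers.

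*The program.* Two $d$-digit counters $h$ and $p$ occupy $2d$ registers. The mode holds a symbol $Y$, which represents the claim $y(T-h,p)=Y$. A *round* starts with $h=p=0$ and $Y=\mathsf{acc}$, and proceeds as follows.

1. While $h<T$, branch. The agent picks a triple with $f(Y_{-1},Y_0,Y_1)=Y$. On observation $\omega$, set $Y\leftarrow Y_\omega$, $p\leftarrow p+\omega$, and $h\leftarrow h+1$.
2. Compare $Y$ with $y(0,p)$. If they differ, enter the dead mode. Otherwise reset the counters to zero, which completes the round.

The program also enters the dead mode if no triple is available. If every branch observation in a completed round was $0$, the program mixes, which ends the current *phase*. Otherwise it starts another round of the same phase. After $2k$ phases it enters the final mode $q_*$, whose action leaves its states fixed. The goal states are $(q_*,i,0)$ for $i\leqslant g$.

Counters are tested and updated digit by digit, with carries kept in the mode. The input is consulted when the lowest digit of $p$ is accessed. The number of modes is thus $O(k^2)$, independently of $m$. For fixed $k$ there are $O(m)$ states and actions, so $N=O(m^3)$, and the POMDP can be built in time $O(m^4)$.

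*Inputs in $L$.* The agent supplies the true digits and symbols, so no mass is lost. Each round ends its phase with probability $3^{-T}>0$. The final mode is therefore reached almost surely, and both values are at least $g/k$.

*Inputs not in $L$.* Fix any policy. Call a round *clean* if it is completed without a false access. Condition on a history at the start of a round, with all earlier rounds of its phase clean.

A clean round has exactly $T$ branches. Hence the probability that this round is clean and ends the phase is at most $3^{-T}$.

On the other hand, the round's first claim is wrong. Whenever a claim is wrong, every permitted triple contains a wrong symbol, which is selected with probability at least $1/3$. A round whose claims all remain wrong cannot be clean. By backward induction on $h$, the round fails to be clean with probability at least $3^{-T}$.

Summing over rounds, the probability that a phase ends with all its rounds clean is at most the probability that it contains a round that is not clean. These events are disjoint, so the first has probability at most $1/2$.

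Let $\mu_r$ be the mass on $S$ after $r$ phases, with $\mu_r=0$ if they are never completed. Each phase starts with equal mass in all registers, so its first false access destroys a fraction $1/k$ of the mass. With conditional probability at least $1/2$, the phase either contains a false access or never ends. Hence

$$\mathbb E\mu_{r+1}\leqslant\Big(1-\frac1{2k}\Big)\mathbb E\mu_r,\qquad\text{so}\qquad\mathbb E\mu_{2k}\leqslant\frac1e .$$

The goal mass is zero before the final mode, and at most $\mu_{2k}\,g/k$ afterward. Both values are therefore at most $g/(ek)$.

The two cases differ by at least $(1-1/e)g/k>2\epsilon$. An $\epsilon$-approximation in time $O(N^{\beta/3})$ would thus decide $L$ in time $O(m^\beta)$, a contradiction. Since $\beta=\Omega(g/\epsilon)$, the proposition follows. ■

Taking $g=k$ and $\epsilon=1/4$ gives a statement about sparsity itself. Undiscounted planning to constant accuracy requires time $N^{\Omega(k)}$ even when every reachable belief has at most $k$ non-zero entries on $S$.

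### B. Necessity of the Assumptions

We use the following result [4], [5]. Given a probabilistic automaton, promised that the supremum of its acceptance probabilities is either above $2/3$ or below $1/3$, it is undecidable which case holds.

*Proposition 4 (Undecidable Relaxations):* No algorithm approximates the stopping value to within $1/6$ in either of the following classes, even with one goal state:

1. POMDPs with a single observation and arbitrary transitions;
2. POMDPs with a doubly substochastic transition matrix for each action, and a deterministic one-bit observation of the state after every step.

*Proof:* Given an automaton, add two absorbing states and one letter. The letter sends the original accepting states to the first new state and the other original states to the second. Make the first new state the only goal. The supremum is unchanged, which proves the first claim.

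Let the resulting automaton have $n$ states $S$, initial state $s_0$, and matrices $P_a$. Add a copy $S'$ of $S$ with zero reward, and let the sensor report whether the state lies in $S$. Define the actions as follows.

- Letter $a$ moves $s\in S$ to $s''\in S$ with probability $P_a(s,s'')/n$, and to the copy of $s$ with probability $1-1/n$. States in $S'$ fail.
- A *retry* moves each state of $S'$ to $s_0$ with probability $1/n$, and otherwise leaves it in place. States in $S$ fail.

All these matrices are doubly substochastic. A letter keeps the state in $S$ with the same probability $1/n$ from every state of $S$. By induction, whenever the sensor reports $S$, the belief is the automaton's distribution after the word played since the last retry, or since the start if there was none. The stopping value is therefore at most the automaton's supremum.

Conversely, the agent can attempt any word $w$, retrying until it returns to $s_0$ whenever it leaves $S$. Each attempt succeeds with probability $n^{-|w|}$, so one eventually does, and the agent then stops. The stopping value thus equals the supremum. ■

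## V. Conclusion

In dead-reckoning POMDPs, a finite set of sparse vectors approximates the reachable beliefs entrywise over an unbounded horizon, even when those beliefs are dense. Shrinking discards only mass that remains thinly spread, and rounding with a shared threshold has small total variance. For fixed $g$ and $\epsilon\leqslant1/4$, with $g/\epsilon$ sufficiently large, the deterministic time needed to approximate the stopping and average values is $N^{\Theta(g/\epsilon)}$.

These results are theoretical, and the full set $X$ is too large to enumerate at high accuracy. Each filter update is cheap, however, so a natural next step is to test it inside point-based or tree-search solvers that visit only part of $X$. We leave open whether the dependence on the number of sensor readings in Corollary 1 can be improved.

## References

[1] L. P. Kaelbling, M. L. Littman, and A. R. Cassandra, "Planning and acting in partially observable stochastic domains," *Artificial Intelligence*, vol. 101, 1998.

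[2] J. Pineau, G. Gordon, and S. Thrun, "Point-based value iteration: An anytime algorithm for POMDPs," in *Proc. IJCAI*, 2003.

[3] K. H. Wray and S. Zilberstein, "Approximating reachable belief points in POMDPs," in *Proc. IROS*, 2017.

[4] O. Madani, S. Hanks, and A. Condon, "On the undecidability of probabilistic planning and related stochastic optimization problems," *Artificial Intelligence*, vol. 147, 2003.

[5] A. Condon and R. J. Lipton, "On the complexity of space bounded interactive proofs," in *Proc. FOCS*, 1989.

[6] D. Hsu, W. S. Lee, and N. Rong, "What makes some POMDP problems easy to approximate?" in *Advances in Neural Information Processing Systems 20*, 2008.

[7] X. Boyen and D. Koller, "Tractable inference for complex stochastic processes," in *Proc. UAI*, 1998.

[8] D. McAllester and S. Singh, "Approximate planning for factored POMDPs using belief state simplification," in *Proc. UAI*, 1999.

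[9] F. A. Marwitz, R. Möller, M. Bender, and M. Gehrke, "Denoising the future: Top-p distributions for moving through time," arXiv:2506.07578, 2025.

[10] M. Barenboim and V. Indelman, "Online POMDP planning with anytime deterministic optimality guarantees," arXiv:2310.01791, 2023.

[11] M. H. Lim, T. J. Becker, M. J. Kochenderfer, C. J. Tomlin, and Z. N. Sunberg, "Optimality guarantees for particle belief approximation of POMDPs," *Journal of Artificial Intelligence Research*, vol. 77, 2023.

[12] N. Golowich, A. Moitra, and D. Rohatgi, "Planning in observable POMDPs in quasipolynomial time," arXiv:2201.04735, 2022.

[13] N. Fijalkow, A. Ghosh, R. Kniazev, G. A. Pérez, and P. Vandenhove, "Approximating the reachability value of posterior-deterministic POMDPs," arXiv:2602.07473, 2026.

[14] A. Asadi, K. Chatterjee, and D. Lurie, "The complexity of approximating the value in revealing POMDPs with long-run average objectives," arXiv:2609.01099, 2026.

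[15] K. Chatterjee, D. Lurie, R. Saona, and B. Ziliotto, "Approximating the uniform value in hidden stochastic games with Doeblin condition," arXiv:2602.06480, 2026.

[16] J. Misra and D. Gries, "Finding repeated elements," *Science of Computer Programming*, vol. 2, 1982.

[17] P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei, and K. Yi, "Mergeable summaries," *ACM Transactions on Database Systems*, vol. 38, 2013.

[18] W. S. Lovejoy, "Computationally feasible bounds for partially observed Markov decision processes," *Operations Research*, vol. 39, 1991.

[19] M. Braverman, A. Rao, R. Raz, and A. Yehudayoff, "Pseudorandom generators for regular branching programs," *SIAM Journal on Computing*, vol. 43, 2014.

[20] A. Bogdanov, W. M. Hoza, G. Prakriya, and E. Pyne, "Hitting sets for regular branching programs," in *Proc. CCC*, 2022.

[21] J. H. Reif, "The complexity of two-player games of incomplete information," *Journal of Computer and System Sciences*, vol. 29, 1984.

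[22] A. Adachi, S. Iwata, and T. Kasai, "Some combinatorial game problems require $\Omega(n^k)$ time," *Journal of the ACM*, vol. 31, 1984.

[23] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994, chs. 6, 7, and 9.

[24] J.-F. Mertens and A. Neyman, "Stochastic games," *International Journal of Game Theory*, vol. 10, 1981.

[25] B. Ziliotto, "Zero-sum repeated games: Counterexamples to the existence of the asymptotic value and the conjecture maxmin = lim $v_n$," *Annals of Probability*, vol. 44, 2016.

[26] F. C. Hennie and R. E. Stearns, "Two-tape simulation of multitape Turing machines," *Journal of the ACM*, vol. 13, 1966.
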